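# Constant Policies in Combinatorial Rising Bandits: Exact Optimality and a Sharp 2 ln 2 Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial rising bandit, an action is a set of base arms, and each base arm improves whenever it is used. One action can therefore train another, and the optimal policy may be a curriculum. It has remained open when a curriculum is needed, how much it can gain, and whether a good one can be computed. We answer these three questions.

First, among continuous, strictly increasing rewards of at least three components, constant policies are always optimal if and only if the reward is a convex function of an additive score. Second, for every concave or positively homogeneous monotone reward, a constant policy is within a factor $2\ln2+1/T$ of optimal over horizon $T$. Improving on $2\ln2$ by any fixed amount is NP-hard, even with known outcome curves and explicitly listed actions. For rewards of degree $d$, the threshold is exactly $(1+1/d)\ln(1+d)$. Third, for a class containing $k$-MAX, submodular and graph-triggered rewards, policies with $m$ phases lose a $\Theta(1/\log m)$ fraction of the optimum in the worst case. This gives a polynomial-time approximation scheme for that class.

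## 1 Introduction

Many actions are assembled from reusable parts: a robot's plan from skills, or a route from links. When the parts improve with use, choosing an action also decides what gets practiced. Song et al. (2026) formalized this as the Combinatorial Rising Bandit (CRB), which joins combinatorial bandits (Chen et al., 2013) with rising bandits (Heidari et al., 2016; Metelli et al., 2022).

However, little is known about the optimal policy, against which regret in CRB is measured. Without shared parts, it repeats one action (Heidari et al., 2016). Song et al. showed that this remains true for additive rewards and fails for $k$-MAX. They also bounded the loss of constant policies by the factor $B_U/B_L$ when the reward lies between $B_L$ and $B_U$ times the sum of the means. This factor grows with $k$ for $k$-MAX, and it is infinite for product and bottleneck rewards.

A related model lets a pull improve the neighboring arms in a graph. There, computing the exact optimum is NP-hard (Genalti et al., 2026). To our knowledge, neither an approximation threshold nor an approximation scheme was known in either model. Appendix A gives a fuller comparison.

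A small example shows why the form of the reward matters. Arms $a$ and $b$ have mean $0$ at their first use and $1$ afterwards, and a helper $h$ always has mean $0.9$. Any two arms can be played together. Compare playing $\{a,b\}$ throughout with first playing $\{a,h\}$ once, and measure the loss against the long-run rate of $\{a,b\}$. Under the product reward the two losses are $1$ and $2$, so the arms should be trained together. Under the Euclidean norm they are about $1.41$ and $0.93$, so the training should be staggered.

Our contributions are as follows.

- **When a curriculum is needed (Section 3).** Constant policies are optimal for every convex function of an additive score, and also for product and bottleneck rewards. For every other continuous, strictly increasing reward of at least three components, they can suffer linear regret.
- **The approximation threshold (Theorems 3 and 6).** Our main result is that a constant policy attains the best worst-case ratio achievable in polynomial time, unless P = NP. For concave rewards this ratio is $2\ln2\approx1.386$. It is NP-hard even to distinguish instances where a constant policy is optimal from instances where it loses almost this whole factor.
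- **How long a curriculum must be (Theorems 4 and 7).** For a class containing all monotone norms and rewards with diminishing returns, $2^{\Theta(1/\varepsilon)}$ phases are necessary and sufficient to obtain a $1-\varepsilon$ fraction of the optimum.

## 2 Problem formulation

There are $K$ base arms, a family $\mathcal S\subseteq2^{[K]}$ of super arms of size at most $L$, and a horizon $T$. After $n\ge0$ earlier plays, base arm $i$ has mean outcome $\mu_i(n)\in[0,1]$, which is nondecreasing in $n$. Write $\boldsymbol\mu(n)=(\mu_i(n))_i$, and let $N_{i,t}$ count the plays of $i$ in the first $t$ rounds. We use the two assumptions of Song et al. (2026), counting plays from zero.

**Assumption 1 (Concavity).** The increments $\mu_i(n+1)-\mu_i(n)$ are nonincreasing in $n\ge0$.

**Assumption 2 (Monotone reward).** The expected reward of $S$ is a function $r(S,x)\ge0$ of the current means $x=(x_i)_{i\in S}$, nondecreasing in each of them.

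**Planning.** A *schedule* $(S_1,\dots,S_T)$ has value
$$\sum_{t=1}^T r\big(S_t,(\mu_i(N_{i,t-1}))_{i\in S_t}\big).$$
The expected reward of an adaptive policy is an average of such values. The optimal policy is therefore a schedule, and we call its value $\mathrm{OPT}$. A schedule has *$m$ phases* if it changes super arm at most $m-1$ times. Let $\mathrm{OPT}_m$ be the best value of such a schedule, so that $\mathrm{OPT}_1$ is the value of the best constant policy.

An instance is *explicit* if $\mathcal S$ is listed, the curves are tabulated up to $T$, and $r$ can be evaluated in polynomial time.

We classify rewards by how much they can fall when the means are scaled down.

**Definition 1 (Degree).** For an integer $d\ge1$, the reward has *degree $d$* if $r(S,\lambda x)\ge\lambda^d r(S,x)$ for all $S$, $x$ and $\lambda\in[0,1]$.

Concave rewards have degree one. So do positively homogeneous rewards, such as $k$-MAX ($r=\max_{i\in S}x_i$) and maximum flow. The expectation of any nonnegative monotone function of independent Bernoulli outcomes has degree $L$. To see this, retain each outcome independently with probability $\lambda$, and keep only the event that all are retained.

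**Definition 2 (Elasticity).** The reward has *elasticity $\kappa$* if for every $S$ and $x$ there are weights $w_i\ge0$ with $\sum_iw_i\le\kappa\,r(S,x)$ such that
$$r\big(S,(\lambda_ix_i)_i\big)\ge r(S,x)-\sum_{i\in S}w_i(1-\lambda_i)\qquad\text{for all }\lambda\in[0,1]^S.$$

Elasticity one is a continuous form of fractional subadditivity (Feige, 2009). Here are the main examples.

- A maximum of nonnegative linear functions has elasticity one: take $w_i=c_ix_i$ for a maximizing coefficient vector $c$. This covers all monotone norms, including $k$-MAX.
- A reward with $r(S,0)=0$ and diminishing returns (DR-submodular), such as $1-\prod_i(1-x_i)$, has elasticity one. Raise the coordinates from $0$ to $x_i$ one at a time, and let $w_i$ be the successive gains.
- Every reward of degree $d$ has elasticity $dL$. Take $w_i=d\,r(S,x)$ and use $(\min_i\lambda_i)^d\ge1-d\sum_i(1-\lambda_i)$.

## 3 Characterization of optimality

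We first identify rewards for which shared improvement never makes switching worthwhile. The result holds for every family $\mathcal S$ and does not need Assumption 1.

**Theorem 1 (Sufficiency).** *Suppose that*
$$r(S,x)=\phi\Big(b_S+\sum_{i\in S}g_i(x_i)\Big),$$
*where the $b_S$ are constants, each $g_i$ is nondecreasing, and $\phi$ is nondecreasing and convex on an interval. Then $\mathrm{OPT}_1=\mathrm{OPT}$.*

**Corollary 1.** *A constant policy is optimal for the product $\prod_{i\in S}x_i$, for the bottleneck $\min_{i\in S}x_i$, and for $(\sum_{i\in S}x_i^p)^{1/p}$ with $0<p\le1$.*

For the converse, fix $F:(0,1)^L\to[0,\infty)$. In an *$F$-instance*, each base arm has a type in $[L]$ and means in $(0,1)$. Each super arm contains one base arm of each type, and its reward is $F$ applied to their means.

**Theorem 2 (Characterization).** *Let $L\ge3$, and let $F$ be continuous and strictly increasing in each coordinate. Exactly one of the following holds.*

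1. *$F(x)=\phi(\sum_jg_j(x_j))$ with increasing $g_j$ and increasing convex $\phi$. A constant policy is then optimal in every $F$-instance.*
2. *There is $c>0$ such that, for every large $T$, some $F$-instance with concave curves and at most three super arms has $\mathrm{OPT}-\mathrm{OPT}_1\ge cT$.*

The proof finds just two reasons to switch. Improving a shared arm may reverse the ranking of two super arms, or two arms may be cheaper to train apart than together. Excluding the first forces an additive score, and excluding the second forces $\phi$ to be convex. Among the rewards $(\sum_ix_i^p)^{1/p}$, the additive case $p=1$ is exactly the boundary. Appendices B.1 and B.2 contain the proofs.

## 4 Proposed methods: constant search and phase search

We give two planners for the remaining rewards. The first accesses $\mathcal S$ only through the usual oracle $\texttt{Solver}(x)\in\arg\max_Sr(S,x)$.

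> **Algorithm 1: Constant search**
>
> 1. For $n=0,\dots,T-1$, set $S^{(n)}\leftarrow\texttt{Solver}(\boldsymbol\mu(n))$.
> 2. Return the best of the $T$ constant schedules that repeat one $S^{(n)}$.

> **Algorithm 2: Phase search, with parameter $m$**
>
> 1. If $T\le m$, try all schedules and return the best.
> 2. Otherwise, for $j=0,\dots,\lfloor\log_2m\rfloor$, split $[T]$ into $2^j$ consecutive blocks whose lengths differ by at most one.
> 3. For each split, try every assignment of one super arm to each block. Return the best schedule found.

**Choice of block length.** An arm that needs much less than a block of practice can be trained within the block that uses it. An arm that needs many blocks of practice is barely affected by rounding the schedule to blocks. Only arms whose need is comparable to the block length suffer. Algorithm 2 tries many lengths, so for one of them these arms carry little of the reward.

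## 5 Approximation analysis

Define
$$\rho_d:=\Big(1+\frac1d\Big)\ln(1+d),\qquad\text{so that }\rho_1=2\ln2.$$

### 5.1 Upper bounds

**Theorem 3 (Constant policies).** *Under Assumptions 1 and 2, if the reward has degree $d$, the value $\mathrm{ALG}$ of Algorithm 1 satisfies*
$$\mathrm{OPT}\le(\rho_d+d/T)\,\mathrm{ALG}.$$

For fixed $d$, the ratio does not depend on $K$, $L$ or $\mathcal S$. Over long horizons, a constant policy earns more than $72\%$ of the optimum for $k$-MAX, whatever $k$ is. For arbitrary monotone rewards of independent Bernoulli outcomes, the ratio is $O(\log(1+L))$ once $T\ge L$. See Appendix B.3 for the proof.

With bounded elasticity, a bounded number of phases recovers almost all of the optimum.

**Theorem 4 (Policies with few phases).** *Under Assumptions 1 and 2, if the reward has elasticity $\kappa$ and $m\ge2$, Algorithm 2 returns an $m$-phase schedule of value at least*
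$$\Big(1-\frac{16\kappa}{\log_2m}\Big)\mathrm{OPT}.$$

**Corollary 2.** *Planning has a polynomial-time approximation scheme for:*

1. *explicit instances of bounded elasticity, including those with bounded $d$ and $L$;*
2. *rising graph-triggered bandits on arbitrary graphs;*
3. *$k$-MAX over any family $\mathcal S$ with a polynomial-time linear maximization oracle, such as matchings or spanning trees.*

Both statements are proved in Appendix B.4.

### 5.2 Lower bounds

Without a bound on elasticity, short curricula can be useless even when long ones gain the full factor $\rho_d$.

**Theorem 5 (Long curricula).** *For every $d$ and $T$, there is an instance of degree $d$ satisfying Assumptions 1 and 2 in which $\mathrm{OPT}\ge\rho_dT$, while every schedule with at most $m$ distinct super arms has value at most $T+dm$.*

Thus Theorem 3 is asymptotically tight, and improving its ratio can require $\Omega(T)$ distinct super arms. The instance is a staircase in which each super arm trains the later ones. Skipping steps creates a backlog of practice, which evolves like the workload of a queue. Clearing the backlog cancels the whole advantage of the curriculum, apart from a bounded gain per step visited. The proof is in Appendix B.5.

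We can make that bounded gain depend on finding a small set cover. This gives the main result.

**Theorem 6 (Sharp hardness).** *Fix $d\ge1$ and $0<\varepsilon<\rho_d-1$. For explicit instances of degree $d$ satisfying Assumptions 1 and 2, it is NP-hard to distinguish*
$$\mathrm{OPT}=\mathrm{OPT}_1\qquad\text{from}\qquad\mathrm{OPT}\ge(\rho_d-\varepsilon)\,\mathrm{OPT}_1.$$
*For $d=1$, this holds when the base arms are the links of a series-parallel network, the means are capacities, and the reward is the maximum flow through the selected links.*

Conversely, ratio $\rho_d+\varepsilon$ is achievable in polynomial time: use Algorithm 1 if $T\ge d/\varepsilon$, and exhaustive search otherwise. Hence **the approximation threshold for degree $d$ is exactly $\rho_d$**, unless P = NP. Maximum flow is concave and positively homogeneous, so the threshold is $2\ln2$ for both of these classes. Since $\rho_d\to\infty$, every constant-factor approximation is NP-hard under Assumptions 1 and 2 alone.

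The hardness also affects regret. Song et al. (2026) give an $\Omega(LT^{2-c})$ regret lower bound on the class $\mathcal A_c$, in which the $n$-th increment of each curve is at most $(n+1)^{-c}$. Their bound comes from not knowing the curves. The same power of $T$ persists for computational reasons when the curves are known.

**Corollary 3.** *Fix a rational $c\in(1,2)$. Unless NP = RP, every randomized polynomial-time policy has worst-case regret at least $T^{2-c}/60$ on $\mathcal A_c$ for infinitely many $T$. This holds for noiseless flow rewards, even if the policy is given all the curves.*

Appendix B.6 proves Theorem 6 and Corollary 3. Finally, the logarithmic rate in Theorem 4 cannot be improved.

**Theorem 7 (Exponentially many phases).** *For every $m\ge2$, there is an instance satisfying Assumptions 1 and 2, with each $r(S,\cdot)$ linear, in which every schedule with at most $m$ distinct super arms has value at most*
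$$\Big(1-\frac1{1536\log_2m}\Big)\mathrm{OPT}.$$

The linear coefficients here depend on $S$, so Theorem 1 does not apply. The proof is in Appendix B.7.

## 6 Conclusion

We characterized when constant policies are optimal in CRB and determined their worst-case loss at every degree. That loss coincides with the limit of polynomial-time planning. Bounded elasticity removes the barrier, at the cost of a number of phases exponential in $1/\varepsilon$.

Our positive results assume known curves and do not give new regret upper bounds. The approximation schemes settle a complexity question but are not practical. Theorem 2 leaves out $L=2$ and rewards that are not strictly increasing. For $k$-MAX specifically, the exact loss of constant policies remains open, as does whether polynomially many phases suffice.

## Appendix A. Comparison with existing studies

Most work on rising bandits studies the cost of not knowing the curves, through regret (Heidari et al., 2016; Metelli et al., 2022; Fiandri et al., 2024) or competitive ratios (Patil et al., 2023; Blum and Ravichandran, 2024). With unshared arms, planning is trivial. Our upper bounds use a standard tool of this literature, the chord inequality (1) below.

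The closest work is Section 3 of Song et al. (2026). Theorem 1 contains their result for additive rewards, and Theorem 2 supplies a converse. Theorem 3 needs no comparison with an additive reward, although their bound is smaller when the reward is nearly additive.

Genalti et al. (2026) prove that exact planning is NP-hard for rising graph-triggered bandits, and solve it on disjoint unions of cliques. Corollary 2 gives an approximation scheme on all graphs. Vats et al. (2026) allocate a practice budget by bilinear programming. Their objective is performance after practice, whereas in CRB the practice rounds also earn reward.

Several proof ideas are classical. Theorem 1 uses majorization, in the spirit of the sorting principle of Kremer (1993). Theorem 2 uses the representation theorem of Debreu (1960). The averaging over scales in Theorem 4 resembles the shifting technique of Hochbaum and Maass (1985). The backlog in Theorem 5 follows the queueing recursion of Lindley (1952).

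## Appendix B. Proof of theorems

Put $\alpha=d/(d+1)$, so that $\int_0^T(T-\alpha t)^{-1}dt=\rho_d$. Nonnegativity, monotonicity and concavity of the curves give
$$\mu_i(z)\ge\min\{1,z/n\}\,\mu_i(n).\tag{1}$$
Throughout, $\min\{1,z/0\}$ means $1$.

### B.1 Proof of Theorem 1 and Corollary 1

Fix a schedule. For each arm that it plays, write $N_i=N_{i,T}$ and $a_i(n)=g_i(\mu_i(n))$. Define the deficit from the last value reached:
$$\delta_i(n)=\begin{cases}a_i(N_i-1)-a_i(n),&n<N_i,\\0,&n\ge N_i.\end{cases}$$
This sequence is nonnegative and nonincreasing. Among the super arms played, let $S^*$ maximize $z(S)=b_S+\sum_{i\in S}a_i(N_i-1)$, and put $z^*=z(S^*)$. Set
$$p_t=\sum_{i\in S_t\cap S^*}\delta_i(N_{i,t-1}),\qquad q_t=\sum_{i\in S^*}\delta_i(t-1).$$

In round $t$ of the schedule, the argument of $\phi$ is
$$z(S_t)-\sum_{i\in S_t}\delta_i(N_{i,t-1})\le z^*-p_t.$$
In round $t$ of the constant policy $S^*$, it is at least $z^*-q_t$.

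For each $i\in S^*$, the contributions of $i$ to $(p_t)_t$ are a permutation of its contributions to $(q_t)_t$, and the latter are in nonincreasing order. Hence any $h$ of the $p_t$ sum to at most $q_1+\dots+q_h$, with equality for $h=T$. That is, $q$ majorizes $p$. The inequality of Karamata (1932), applied to the convex function $y\mapsto\phi(z^*-y)$, gives
$$\sum_t\phi(z^*-p_t)\le\sum_t\phi(z^*-q_t).$$
Since $\phi$ is nondecreasing, the constant policy is at least as good as the schedule.

For the corollary, apply the theorem with $b_S=0$ and the following choices:

- $g(x)=\ln(x+\eta)$ and $\phi=\exp$, which gives the product as $\eta\downarrow0$;
- $g(x)=-(x+1/p)^{-p}$ and $\phi(s)=(-s)^{-1/p}$ on $s<0$, which gives the minimum as $p\to\infty$;
- $g(x)=x^p$ and $\phi(s)=s^{1/p}$ for $0<p\le1$.

There are finitely many schedules, so the equality $\mathrm{OPT}_1=\mathrm{OPT}$ passes to pointwise limits. ∎

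### B.2 Proof of Theorem 2

By Theorem 1, the two alternatives exclude each other. Assume that the second fails.

**Step 1: an additive score.** We claim that the ranking induced by $F$ on any set of coordinates does not depend on the values of the other coordinates.

Otherwise, for some split of the coordinates, there are $x,y,u,v$ with $F(x,u)\ge F(x,v)$ and $F(y,u)<F(y,v)$. Write $D(\cdot)=F(\cdot,u)-F(\cdot,v)$, and let $x\vee y$ be the coordinatewise maximum. By continuity and strict monotonicity, we can increase $u$ slightly so that $D(x)>0>D(y)$ and $D(x\vee y)\ne0$. Replacing one of the two points by $x\vee y$ and renaming, we get $x\le y$ with $D(x)D(y)<0$.

Take two super arms. Their shared arms follow the curves $x+\min\{1,n/T\}(y-x)$, and their other arms have constant means $u$ and $v$, respectively. The shared arms are played in every round, so the optimal schedule takes the better super arm in each round. The two constant policies lose
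$$T\int_0^1\big(\pm D(x+s(y-x))\big)^+ds+o(T).$$
Both integrals are positive, so the second alternative holds. This contradiction proves the claim.

We now use the theorem of Debreu (1960): a continuous complete preorder on a product of at least three intervals has a continuous additive representation if every coordinate affects the order and the independence just proved holds. Thus $F(x)=\phi(\sum_jg_j(x_j))$ with continuous $g_j$ and strictly increasing $\phi$. Each $g_j$ is strictly increasing because $F$ is. The monotone function $\phi$ maps an interval onto an interval, so it is continuous.

**Step 2: training together is never worse.** Fix coordinates $3,\dots,L$, and let $f(a,b)$ be the resulting function of the first two. For $0<h<\min\{a,b\}$, define
$$\Delta_f(a,b,h)=\int_0^1\big[f(a,b)+f(a-sh,b-sh)-f(a-sh,b)-f(a,b-sh)\big]ds.$$
We claim that $\Delta_f\ge0$. Suppose that it is negative at $(a,b,h)$.

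Use arms $A,B$ with curves $a-h(1-n/\tau)^+$ and $b-h(1-n/\tau)^+$, and helpers $A',B'$ with constant means $a-\eta$ and $b-\eta$. The super arms are $\{A,B\}$, $\{A,B'\}$ and $\{A',B\}$, each completed by constant arms for the fixed coordinates.

Play $\{A,B'\}$ for $\tau$ rounds, then $\{A',B\}$ for $\tau$ rounds, then $\{A,B\}$. As $\tau\to\infty$, the advantage over the constant policy $\{A,B\}$, divided by $\tau$, tends to
$$\int_0^1\big[f(a-sh,b-\eta)+f(a-\eta,b-sh)-f(a-sh,b-sh)-f(a,b)\big]ds.$$
Fix $\eta>0$ small enough that this is positive.

By strict monotonicity, the other two constant policies earn at most $T(f(a,b)-\zeta)$ for some $\zeta>0$ independent of $\tau$. Our schedule earns at least $(T-2\tau)f(a,b)$. Take $\tau=\lfloor\theta T\rfloor$ with $0<\theta<1/2$ and $2\theta f(a,b)<\zeta$. The schedule then beats all three constant policies by $\Omega(T)$, a contradiction.

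**Step 3: convexity.** Convolve $f$ with a smooth probability density of small support, obtaining $\tilde f$ on a slightly smaller square. The quantity $\Delta_f$ is linear in $f$ and commutes with translations, so $\Delta_{\tilde f}\ge0$. Taylor expansion gives
$$\Delta_{\tilde f}(a,b,h)=\tfrac{h^2}{3}\,\partial_a\partial_b\tilde f(a,b)+o(h^2).$$
Hence $\partial_a\partial_b\tilde f\ge0$. Integrating over a rectangle and shrinking the support yields
$$f(a',b')+f(a,b)\ge f(a',b)+f(a,b')\qquad(a\le a',\ b\le b').$$

The ranges of $g_1$ and $g_2$ are open intervals. Fix $z_0$ in the domain of $\phi$. For every $z$ near $z_0$ and every small $\delta>0$, we can therefore choose a point with score $z-\delta$ and raise each of $g_1$ and $g_2$ by exactly $\delta$. The last inequality becomes $\phi(z+\delta)+\phi(z-\delta)\ge2\phi(z)$. A continuous, locally midpoint-convex function on an interval is convex. ∎

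### B.3 Proof of Theorem 3

Let $V_n=\max_Sr(S,\boldsymbol\mu(n))$. Since $N_{i,t-1}\le t-1$, we have $\mathrm{OPT}\le\sum_{n=0}^{T-1}V_n$.

By (1) and Definition 1, the constant policy $S^{(n)}$ earns at least
$$V_n\Big(\sum_{z=0}^{n-1}(z/n)^d+T-n\Big).$$
The trapezoid rule overestimates the integral of a convex function, so the inner sum is at least $n/(d+1)-1/2$. This bound also holds for $n=0$. Because $\alpha\ge1/2$, we get $\mathrm{ALG}\ge V_n(T-\alpha(n+1))$ for every $n$. Therefore
$$\mathrm{OPT}\le\mathrm{ALG}\sum_{t=1}^T\frac1{T-\alpha t}\le\mathrm{ALG}\Big(\rho_d+\frac{d+1}{T}-\frac1T\Big),$$
where the last step compares the sum of an increasing function with its integral. ∎

### B.4 Proof of Theorem 4 and Corollary 2

Assume $T>m$, since otherwise the algorithm is exact. Fix an optimal schedule. Let $r_t$ be its reward in round $t$, let $n_{i,t}=N_{i,t-1}$, and let $w_{i,t}$ be the weights from Definition 2 for that round.

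**Random rounding.** Fix $j$ and put $b=T/2^j$. The block lengths lie in $[b/2,2b]$. Independently for each block, draw one of its rounds $t$ uniformly, and play $S_t$ throughout the block.

Condition on block $I$ drawing $t$. Fix $i\in S_t$ and write $n=n_{i,t}$. In a round where the new schedule has already played $i$ exactly $N'$ times, (1) shows that its mean is at least $\lambda_i\mu_i(n)$, with $\lambda_i=\min\{1,N'/n\}$. We bound the expected average of $1-\lambda_i$ over the block.

- Suppose $n<b$. Then $\lambda_i=1$ after the first $n$ rounds of the block, so the average is at most $2n/b$.
- Suppose $n\ge b$. Let $Y$ count the plays of $i$ before $I$ in the new schedule. It is independent of the draw in $I$, and is a sum of independent variables in $[0,2b]$. Its mean is the corresponding count in the optimal schedule, which lies in $[n-2b,n]$. Thus $\operatorname{Var}Y\le2bn$, and the expected average is at most
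$$\frac{\mathbb E(n-Y)^+}{n}\le\frac{2b+\sqrt{2bn}}n\le(2+\sqrt2)\sqrt{b/n}.$$

Define $\psi(y)=2y$ for $y<1$ and $\psi(y)=(2+\sqrt2)y^{-1/2}$ for $y\ge1$. Each $t\in I$ is drawn with probability $1/|I|$ and is then used for $|I|$ rounds. By Definition 2, the new schedule has expected value at least
$$\sum_tr_t-\sum_t\sum_{i\in S_t}w_{i,t}\,\psi(2^jn_{i,t}/T).\tag{2}$$

**Averaging over scales.** For every $y\ge0$, summing two geometric series gives
$$\sum_{j\ge0}\psi(2^jy)\le4+\frac{2+\sqrt2}{1-2^{-1/2}}<16.$$
The weights sum to at most $\kappa\,\mathrm{OPT}$, and the algorithm tries at least $\log_2m$ values of $j$. For one of them, (2) is at least $(1-16\kappa/\log_2m)\mathrm{OPT}$. The algorithm examines every possible outcome of the rounding, which proves the theorem.

**Approximation schemes.** For part 1, take $m=2^{\lceil16\kappa/\varepsilon\rceil}$. The running time is $|\mathcal S|^m$ times a polynomial.

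For part 2, pulling vertex $j$ of a graph-triggered bandit pays the mean of $j$ and advances $j$ and its neighbors. Represent this by the super arm consisting of these vertices and a private dummy arm, with reward $x_j$. This reward has elasticity one.

For part 3, put all the weight of a round on one arm attaining the maximum. Then (2) counts only the outcome of one designated arm per block. Enumerate the designated arms and, for each block, the subset of them that its super arm contains. There are at most $K^m2^{m^2}$ choices per split. Maximizing the indicator weight of a subset finds a super arm containing it, whenever one exists. For the correct choice, the resulting schedule plays each designated arm whenever the rounded schedule does. By monotonicity it meets the same guarantee. If $T\le m$, use the same enumeration with blocks of one round. ∎

### B.5 Proof of Theorem 5

**The staircase.** The super arms are $A_1,\dots,A_T$. For $1\le s\le t\le T$, base arm $(s,t)$ belongs exactly to $A_s,\dots,A_t$ and has curve $\min\{1,n/(t-s)\}$. Let $P_t=\{(s,t):s\le t\}$. The *level* of a play of $A_t$ is the smallest current mean in $P_t$. Its reward is
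$$v_t\cdot(\text{level})^d,\qquad v_t=\frac{T}{T-\alpha t}\le d+1.$$
This reward is monotone and has degree $d$.

Play $A_1,\dots,A_T$ in order. When $A_t$ is played, arm $(s,t)$ has had $t-s$ earlier plays, so the level is $1$. Hence $\mathrm{OPT}\ge\sum_tv_t\ge\rho_dT$. The upper bound follows from the next lemma, since $h_t\le1$ and at most $m$ of the $h_t$ are nonzero.

**Lemma 1.** *In a schedule of length $T$, let $x_t$ be the number of plays of $A_t$, and let $h_t$ be their highest level, with $h_t=0$ if $x_t=0$. These plays earn at most*
$$\sum_{t=1}^T(x_t+d\,h_t).$$
*The bound remains valid if new base arms are added to $A_t$ and $P_t$, and if new super arms containing no arm $(s,t)$ are added.*

*Proof.* Let $X_t=x_1+\dots+x_t$, with $X_0=0$. For $\lambda\in(0,1)$, let $y_t(\lambda)$ count the plays of $A_t$ with level above $\lambda$, and define
$$M_t(\lambda)=\max_{0\le s\le t}(X_s-\lambda s).$$

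**Claim 1.** $y_t(\lambda)\le M_t(\lambda)-M_{t-1}(\lambda)+\lambda\,\mathbb 1\{\lambda<h_t\}$.

If $\lambda\ge h_t$, the left side is zero and the claim is immediate. Otherwise, consider a play of $A_t$ with level above $\lambda$, preceded by $z$ plays of $A_t$. For each $s<t$, arm $(s,t)$ has had at most $X_{t-1}-X_{s-1}+z$ plays, and this must exceed $\lambda(t-s)$. Together with $z\ge0$, these inequalities give
$$z\ge W:=M_{t-1}(\lambda)-X_{t-1}+\lambda(t-1).$$
The quantity $W$ is the backlog. As $z$ is an integer in $[W,x_t-1]$,
$$y_t(\lambda)\le(x_t-W)^+\le\big(X_t-\lambda t-M_{t-1}(\lambda)\big)^++\lambda.$$
The last positive part equals $M_t(\lambda)-M_{t-1}(\lambda)$, which proves Claim 1.

Let $\Lambda$ have distribution function $\lambda^d$ on $[0,1]$. Then $\mathbb E\Lambda=\alpha$, and the total reward of the plays is $\sum_tv_t\,\mathbb E\,y_t(\Lambda)$.

**Claim 2.** $\sum_tv_t\,\mathbb E[M_t(\Lambda)-M_{t-1}(\Lambda)]\le X_T$.

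Let $p\in\{0,\dots,T\}$ maximize $X_s-s$. For $s\le p$,
$$X_s-\lambda s=(X_s-s)+(1-\lambda)s\le X_p-\lambda p,$$
so $M_p(\lambda)=X_p-\lambda p$ for every $\lambda$. Both $v_t$ and $M_t$ are nondecreasing in $t$. The terms with $t\le p$ therefore sum to at most
$$\frac{T}{T-\alpha p}\,(X_p-\alpha p)\le X_p,$$
where we used $X_p\le T$.

For $s>p$, the choice of $p$ gives $X_s-X_p\le s-p$. Hence
$$X_s-\lambda s-M_p(\lambda)=X_s-X_p-\lambda(s-p)\le(1-\lambda)(X_T-X_p).$$
Thus $M_T(\lambda)-M_p(\lambda)\le(1-\lambda)(X_T-X_p)$. The terms with $t>p$ sum to at most
$$(d+1)(1-\alpha)(X_T-X_p)=X_T-X_p.$$
This proves Claim 2.

Finally, $v_t\,\mathbb E[\Lambda\,\mathbb 1\{\Lambda<h_t\}]\le d\,h_t^{d+1}\le d\,h_t$. Combining this with the two claims proves the lemma. We used only upper bounds on levels coming from the arms $(s,t)$, so the stated extensions are covered. ∎

### B.6 Proof of Theorem 6 and Corollary 3

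We use the hardness of gap set cover (Bellare et al., 1993; see also Dinur and Steurer, 2014). For every constant $G\ge1$, given a set system on a universe $E$ and an integer $k$, it is NP-hard to distinguish the existence of a cover of size at most $k$ from the absence of a cover of size at most $Gk$. We may assume that no single set covers $E$ and that $k$ is at most the number of sets.

**Construction.** Fix an integer $C\ge2$. Take $G=C^2$ and $T=C^2k$, and extend the staircase as follows.

- For each $t\in[T]$ and $e\in E$, add a *lock arm* $[t,e]$ with curve $\min\{1,n/C\}$ to both $A_t$ and $P_t$.
- For each set $B$ in the system, add a *key* super arm $\{[t,e]:t\in[T],\,e\in B\}$ with reward zero.
- Add a *safe* super arm $\{o\}$, where $o$ has constant mean $1$, with reward $\sigma=1+d/C$ times that mean.

This explicit instance has polynomial size and degree $d$, and it satisfies both assumptions.

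**Schedules without a cover.** Suppose that the keys used by a schedule leave some element $e$ uncovered. Then $[t,e]$ is trained only by $A_t$, so $h_t\le x_t/C$ for every $t$. By Lemma 1, the staircase plays earn at most $\sigma\sum_tx_t$. Every other round earns at most $\sigma$. The schedule therefore has value at most $\sigma T$.

This bound applies to every constant policy, and the safe super arm attains it. Hence $\mathrm{OPT}_1=\sigma T$ in all cases. If there is no cover of size at most $Gk=T$, the bound applies to every schedule, and $\mathrm{OPT}=\mathrm{OPT}_1$.

**Schedules with a small cover.** Suppose that there is a cover of size at most $k$. Play each of its keys $C$ times. This takes at most $Ck=T/C$ rounds and raises every lock arm to mean $1$. Then play $A_1,A_2,\dots$ in order, each at level $1$. We obtain
$$\mathrm{OPT}\ge\sum_{t=1}^{T-T/C}v_t\ge\Big(\rho_d-\frac{d+1}C\Big)T.$$
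For a sufficiently large constant $C$, this is at least $(\rho_d-\varepsilon)\sigma T$.

**Flow rewards.** Let $d=1$. The sets $P_1,\dots,P_T,\{o\}$ partition the base arms. Arrange them as internally disjoint paths from a source to a sink. Multiply the curves in $P_t$ by $v_t/2$, and give $o$ capacity $\sigma/2$, so that all means remain in $[0,1]$. Arm $(t,t)$ belongs only to $A_t$. Hence $A_t$ contains exactly one complete path, namely $P_t$, and a key contains none. The maximum flow is therefore half the reward defined above. This proves Theorem 6.

**Regret.** Use the flow instance with $C=100$, and multiply all curves by a power of two $\theta\in[T^{1-c}/8,\,T^{1-c}/4]$. Each nonconstant curve rises linearly for some $\tau\le T$ steps, with increments at most
$$\theta/\tau\le\tau^{-c}/4\le(\tau+1)^{-c}.$$
The instance thus belongs to $\mathcal A_c$.

Measure values in units of $\theta T/2$. Every schedule has value at most $2$. In the negative case of gap set cover, every schedule has value at most $1.01$. In the positive case, $\mathrm{OPT}\ge1.36$.

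Regret below $T^{2-c}/60$ is less than $0.3$ units. In the positive case, a policy with such regret has expected value above $1.06$, so its schedule exceeds $1.01$ with probability at least $0.05$. If this guarantee held for all large $T$, simulating the policy would decide gap set cover with one-sided error. The remaining instances have bounded $k$ and can be solved by enumeration. This would give NP = RP. ∎

### B.7 Proof of Theorem 7

**Construction.** Set
$$D=\lceil\log_2m\rceil+1,\qquad\ell=2^{D+2},\qquad T=2D\ell,\qquad g=\frac1{128D},\qquad\tau_j=\frac{\ell}{2^{j+1}}.$$
The super arms form layers $U_0=\{u_0\}$ and $U_1,\dots,U_D$, where $|U_j|=\ell$ for $j\ge1$.

For $j<D$, each $u\in U_j$ *owns* one base arm for every subset $A\subseteq U_{j+1}$ of size $\tau_j$. This arm belongs to $u$ and to the members of $A$, and has curve $\min\{1,n/\tau_j\}$. Each $u\in U_D$ owns one private arm of constant mean $1$. The reward of $u$ is the average mean of the arms it owns, multiplied by $1-g$ unless $u=u_0$.

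Play every member of $U_D,U_{D-1},\dots,U_1$ once, in this order, and then play $u_0$ for $T/2$ rounds. Every owned arm has mean $1$ when its owner is played. Hence $T-gT/2\le\mathrm{OPT}\le T$.

**Schedules with few super arms.** Consider a schedule that plays each $u$ exactly $x_u$ times, with at most $m$ of the $x_u$ nonzero. Its *loss* is $T$ minus its value. For $j<D$, let $A$ be a uniformly random subset of $U_{j+1}$ of size $\tau_j$, and put
$$\beta_j=\mathbb E\min\Big\{1,\frac1{\tau_j}\sum_{u\in A}x_u\Big\}.$$
A play of $u\in U_j$ preceded by $z$ plays of $u$ earns at most $\beta_j+z/\tau_j$. Each member of $U_{j+1}$ lies in $A$ with probability $\tau_j/\ell$, so subadditivity of $\min\{1,\cdot\}$ gives
$$\beta_j\le\frac1\ell\sum_{u\in U_{j+1}}\min\{x_u,\tau_j\}.\tag{3}$$
In particular, $\beta_{D-1}\le m2^{-D}\le1/2$.

Let $j$ be the smallest index with $\beta_j\le1/2$. The first $\tau_j/4$ plays of any $u\in U_j$ each lose at least $1/4$. There are three cases.

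- Suppose $j\ge1$. Since $\beta_{j-1}>1/2$, (3) shows that the number of these plays is
$$\sum_{u\in U_j}\min\{x_u,\tau_j/4\}\ge\frac18\sum_{u\in U_j}\min\{x_u,\tau_{j-1}\}>\frac\ell{16}.$$
The loss is at least $\ell/64=gT$.
- Suppose $j=0$ and $x_{u_0}\ge\tau_0/4=\ell/8$. The loss is at least $\ell/32=2gT$.
- Suppose $j=0$ and $x_{u_0}<\ell/8$. At least $3T/4$ rounds use other super arms, and each loses at least $g$.

In every case the loss is at least $3gT/4$. The schedule therefore falls short of $\mathrm{OPT}$ by at least $gT/4=T/(512D)$. The theorem follows from $\mathrm{OPT}\le T$ and $D\le3\log_2m$. ∎
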